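# Quadratizations of Boolean functions and the number of facets of the cut polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratization writes a function of $n$ binary variables as the minimum of a quadratic polynomial over auxiliary binary variables. Generic real-valued functions need $\Theta(2^{n/2})$ auxiliary variables, but the dimension argument behind this fact says nothing about constraints, or about functions with small integer values. We determine the worst-case order of magnitude for these functions. Every Boolean function has a quadratization with $(2+o(1))\sqrt{2^n/n}$ auxiliary variables. Almost all need $(\sqrt{8/3}-o(1))\sqrt{2^n/n}$, even if the coefficients are arbitrary reals and only the set of minimizers must be preserved. For symmetric Boolean functions the worst case is $\Theta(\sqrt{n/\log n})$. The construction stores a logarithmic number of bits in almost every coefficient and retrieves them by sorting. A rigid version of it shows that the cut polytope of the complete graph on $n$ nodes has $2^{\Theta(n^2\log n)}$ facets. In terms of the dimension $D$ of this polytope, the number of facets lies between $D^{(1/2-o(1))D}$ and $D^{(3/4+o(1))D}$, and is therefore superexponential.

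**Keywords** pseudo-Boolean functions · quadratization · penalty functions · Boolean quadric polytope · cut polytope

**Mathematics Subject Classification** 90C09 · 90C57 · 52B12

## 1 Introduction.

A standard way to minimize a pseudo-Boolean function $f:\{0,1\}^n\to\mathbb R$ is to replace it by a quadratic function of more variables.

**Definition 1** ([2]) A quadratic polynomial $g(x,y)$ is a *quadratization* of $f$ with $m$ *auxiliary variables* if
$$f(x)=\min_{y\in\{0,1\}^m}g(x,y)\qquad\text{for all }x\in\{0,1\}^n .$$
It is a *penalty* for a set $S\subseteq\{0,1\}^n$ if this minimum is zero on $S$ and positive outside $S$.

Penalties are the means by which constraints enter unconstrained quadratic models, and by which logical relations are realized as ground states of Ising systems. For both notions the basic question is how small $m$ can be.

Anthony, Boros, Crama and Gruber [2] showed that $O(2^{n/2})$ auxiliary variables always suffice, and that generic functions need this many. For symmetric functions they proved a lower bound $\Omega(\sqrt n)$ [1]. Boros, Crama and Rodríguez-Heck [4] matched it by placing the values of $f$ in a square table of coefficients, whose rows and columns are selected by auxiliary variables.

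These two lower bounds confine the functions with small quadratizations to a finite union of proper subspaces. They give no information on a finite class, such as the *Boolean* (that is, $\{0,1\}$-valued) functions or the polynomials with 0-1 coefficients. Nor do they apply to penalties. The lower bounds known for particular functions and constraints are much smaller. For example, they are logarithmic for positive monomials, parity and $k$-out-of-$n$ functions [4], and linear for a gate that swaps two numbers [11]. Counting the sign patterns of quadratic polynomials gives only $\Omega(2^{n/3})$ for a random Boolean function.

We show that the correct order for Boolean functions, and for arbitrary constraints, is $\sqrt{2^n/n}$. The reason is that a quadratic polynomial in $M$ binary variables can encode $\Theta(M^2\log M)$ bits in its set of minimizers. Arbitrary real coefficients cannot encode more, and integer coefficients of polynomial size already attain this order.

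The upper bound has an analogue in circuit complexity. Lupanov [13] proved that $(2+o(1))\sqrt{2^n/n}$ threshold gates suffice to compute any Boolean function. His theorem does not transfer gate by gate, because a penalty for a single majority gate already needs logarithmically many auxiliary variables [4, Theorem 3]. Our construction instead lets the minimization sort one row of a table, and cancels the cost of sorting with a second, much smaller table.

The same construction answers a question in polyhedral combinatorics. The nonnegative quadratic functions of $M$ binary variables form a cone. Its extreme rays correspond to the facets of the Boolean quadric polytope, which is affinely equivalent to the cut polytope of the complete graph on $M+1$ nodes [5,7,14]. Many families of these facets have been described [8], and cut polytopes are a standard example in discussions of 0/1-polytopes with many facets [18].

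A 0/1-polytope of dimension $D$ has at most $D^{(1+o(1))D}$ facets [10]. Bárány and Pór [3] proved by a random construction that superexponential growth in $D$ can occur, and Gatzouras, Giannopoulos and Markoulakis [12] obtained $D^{(1/2-o(1))D}$ facets, again for random polytopes. We prove that the cut polytope itself has at least $D^{(1/2-o(1))D}$ facets. We are not aware of an earlier lower bound for cut polytopes that is superexponential in $D$.

Section 2 fixes the notation and summarizes the bounds. Sections 3 and 4 contain the lower and upper bounds on the number of auxiliary variables, and Section 5 treats the cut polytope.

## 2 Definitions, notation and summary of results.

Logarithms are in base 2, $[k]=\{1,\dots,k\}$, and $|x|=\sum_i x_i$. A property holds for *almost all* members of a finite class if the fraction of exceptions tends to zero as $n\to\infty$.

The quadratic functions on $\{0,1\}^M$, always written as multilinear polynomials, form a vector space of dimension $D+1$, where
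$$D=\binom{M+1}{2}.$$

**Definition 2** A *zero set* in $\{0,1\}^M$ is a nonempty set of the form $\{z:g(z)=0\}$, where $g$ is quadratic and nonnegative on $\{0,1\}^M$.

We treat two classes together. In both, $f(x)=r(\ell(x))$ for an arbitrary table $r:\{0,\dots,N-1\}\to\mathbb R$.

- For *arbitrary* functions, $\ell(x)=\sum_i2^{i-1}x_i$ and $N=2^n$.
- For *symmetric* functions, $\ell(x)=|x|$ and $N=n+1$.

**Remark 1** For lower bounds we may assume, in both classes, that there are only $n'\le\log N+1$ original variables, and that the $N$ entries of $r$ are the values of the function on a fixed set $X\subseteq\{0,1\}^{n'}$. This is clear for arbitrary functions. For symmetric functions put $q=\lfloor\log N\rfloor$, split the variables into groups of sizes $1,2,\dots,2^{q-1}$ and $N-2^q$, and identify the variables within each group. All Hamming weights still occur. The identification turns quadratizations into quadratizations, and penalties into penalties, with the same auxiliary variables.

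**Table 1** Worst-case number of auxiliary variables, with $N=2^n$ for arbitrary functions and $N=n+1$ for symmetric functions.

| Values of the function | Lower bound | Upper bound |
|---|---|---|
| $\{0,1\}$ (also for penalties) | $(\sqrt{8/3}-o(1))\sqrt{N/\log N}$ | $(2+o(1))\sqrt{N/\log N}$ |
| $\{0,\dots,2^\beta-1\}$ | $\Omega\big(\sqrt{N\min(1,\beta/\log N)}\big)$ | $O\big(\sqrt{N\min(1,\beta/\log N)}\big)$ |
| Real | $\sqrt{2N}-O(\log N)$ (argument of [1,2]) | $\sqrt{2N}+(\log N)^{O(1)}$ |

The lower bounds in the first two rows hold for almost all functions. The second row shows that the order of the generic case is reached precisely when the values have $\Omega(\log N)$ bits. The constants in the first row, $\sqrt{8/3}\approx1.63$ and $2$, do not match.

We use Chernoff's bounds for a binomial variable $Y$ and $0<\delta\le1$. If $\mathbb EY\le\mu$, then $\Pr[Y\ge(1+\delta)\mu]\le e^{-\delta^2\mu/3}$. If $\mathbb EY=\mu$, then $\Pr[Y\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$.

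## 3 Lower bounds.

No assumption is made on the coefficients in this section. We identify a polynomial's minimizers by their integer moments. This idea goes back to Chow's theorem on threshold functions [6]. Related lattice arguments bound the number of facets of 0/1-polytopes [10,18] and the number of inference functions of a graphical model [9]. Here we also use the fact that second moments form a positive semidefinite matrix.

### 3.1 Counting zero sets.

For $z\in\{0,1\}^M$, let $\hat z=(1,1-2z_1,\dots,1-2z_M)^{\mathsf T}$. The *moment matrix* of a list $z^1,\dots,z^K$, with repetitions allowed, is $\sum_i\hat z^i(\hat z^i)^{\mathsf T}$. Every quadratic function can be written as $g(z)=\hat z^{\mathsf T}A\hat z$. Hence $\sum_i g(z^i)$ depends on the list only through its moment matrix.

**Lemma 1** *If $K\ge\sqrt M$, the lists of length $K$ have at most $(13K/\sqrt M)^D$ distinct moment matrices.*

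*Proof* A moment matrix is integral and positive semidefinite, and its diagonal entries equal $K$. Let $1\le d\le M$ and fix its leading $d\times d$ block $\Gamma$. We bound the number of choices for the part $\gamma\in\mathbb Z^d$ of the next column that lies above the diagonal.

The matrix
$$\begin{pmatrix}\Gamma+KI&\gamma\\ \gamma^{\mathsf T}&K\end{pmatrix}$$
is positive semidefinite, so $\gamma$ lies in the ellipsoid $E=\{\xi:\xi^{\mathsf T}(\Gamma+KI)^{-1}\xi\le K\}$. The semi-axes of $E$ are $\sqrt{K(\lambda_i+K)}$, where the eigenvalues $\lambda_i\ge0$ of $\Gamma$ sum to $dK$. Each semi-axis is therefore at least $K\ge\sqrt d$, and their product is at most $(\sqrt2K)^d$.

It follows that the unit cubes centered at the integer points of $E$ lie in $\frac32E$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(3\sqrt{\pi e}\,K/\sqrt d)^d$ choices for $\gamma$.

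Multiply these bounds for $d=1,\dots,M$. We have $\sum_d d=D$, and $(M/d)^d\le e^{M/e}$ gives $\prod_d(M/d)^{d/2}\le e^{D/e}$. The claim follows from $3\sqrt{\pi e}\,e^{1/e}<13$. □

**Theorem 1** *For $M\ge2$, the number of zero sets in $\{0,1\}^M$ is at most*
$$(13M^{3/2})^D=2^{(3/4+o(1))M^2\log M}.$$

*Proof* Let $Z$ be the zero set of $g$. By linear algebra, there are at most $D+1\le M^2$ points of $Z$ such that every quadratic function vanishing at these points vanishes on $Z$. Repeat one of them to obtain a list of length $M^2$.

Suppose that the list chosen for a zero set $Z'$ has the same moment matrix. Then $g$ sums to zero over that list. Being nonnegative, $g$ vanishes on the list, and hence on $Z'$. Thus $Z'\subseteq Z$, and by symmetry $Z'=Z$. Now apply Lemma 1 with $K=M^2$. □

### 3.2 Constraints and Boolean functions.

**Theorem 2** *Fix $0<c<\sqrt{8/3}$, and let $\mathcal A$ be a family of $2^H$ nonempty subsets of $\{0,1\}^n$. The fraction of members of $\mathcal A$ that have a penalty with $m$ auxiliary variables, where $n+m\le c\sqrt{H/\log H}$, tends to zero as $H\to\infty$.*

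*Proof* By adding unused variables, we may assume that $n+m$ equals $M=\lfloor c\sqrt{H/\log H}\rfloor$. A set with such a penalty is the projection of a zero set in $\{0,1\}^M$ on the first $n$ coordinates. By Theorem 1 there are at most $2^{(3c^2/8+o(1))H}$ such sets, and $3c^2/8<1$. □

**Corollary 1** *For almost all Boolean functions $f$, and for almost all symmetric Boolean functions $f$, every penalty for $f^{-1}(0)$ has at least*
$$(\sqrt{8/3}-o(1))\sqrt{N/\log N}$$
*auxiliary variables. The same bound holds for every quadratization of a function whose set of minimizers is $f^{-1}(0)$.*

*Proof* Use Remark 1 and apply Theorem 2 with $2^H=2^N-1$. The $n'$ original variables are absorbed in the error term. For the last statement, subtract the minimum value from the quadratization to obtain a penalty. □

**Corollary 2** *Fix $d\ge3$. For almost all families $\mathcal H$ of $d$-element subsets of $[n]$, every quadratization of $\sum_{S\in\mathcal H}\prod_{i\in S}x_i$ has $\Omega(n^{d/2}/\sqrt{\log n})$ auxiliary variables.*

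*Proof* The polynomial is nonnegative and vanishes at the origin, and its zeros of Hamming weight $d$ determine $\mathcal H$. Apply Theorem 2 with $H=\binom nd$, noting that $n=o(\sqrt{H/\log H})$. □

### 3.3 Functions with integer values.

**Theorem 3** *Let $\beta\ge1$ be an integer, possibly depending on $n$. In each of the two classes, almost all functions with values in $\{0,\dots,2^\beta-1\}$ need at least $(1-o(1))\sqrt{N\min(1,\beta/\log N)}$ auxiliary variables.*

*Proof* Take $n'$ and $X$ from Remark 1, and put $M=\lfloor\sqrt{N\min(1,\beta/\log N)}\rfloor$. For each function $f$ that has a quadratization $g$ with $M-n'$ auxiliary variables, choose a minimizer $y(x)$ for every $x\in X$. Classify these functions by the moment matrix of the list $(x,y(x))_{x\in X}$.

Fix a class, and let $y^*(x)$ be the minimizers chosen for one of its members. For any member $f$ we have
$$\sum_{x\in X}g(x,y^*(x))=\sum_{x\in X}g(x,y(x))=\sum_{x\in X}f(x).$$
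Since $g(x,y^*(x))\ge f(x)$, equality holds for every $x\in X$. The tables of the whole class thus lie in the image of the linear map $g\mapsto(g(x,y^*(x)))_{x\in X}$.

This image has dimension at most $D+1$, so its elements are determined by some $D+1$ or fewer coordinates. A class therefore has at most $2^{\beta(D+1)}$ members. By Lemma 1, the logarithm of the total number of functions is at most
$$D\log(13N/\sqrt M)+\beta(D+1)=(1+o(1))\frac{M^2}{2}\Big(\frac34\log N+\beta\Big)\le\Big(\frac78+o(1)\Big)\beta N .$$
There are $2^{\beta N}$ tables in all, and $n'=o(M)$. □

For real tables, finitely many subspaces of dimension at most $D+1$ must cover $\mathbb R^N$. This forces $D+1\ge N$ and gives the last lower bound in Table 1, as in [1,2].

## 4 Upper bounds.

### 4.1 Short computations and real-valued functions.

We first record that a short computation on linear forms costs few auxiliary variables.

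**Lemma 2** *Consider $(\log N)^{O(1)}$ linear forms in binary variables, with integer coefficients and values between $0$ and $N^{O(1)}$. Consider also a Boolean circuit with $(\log N)^{O(1)}$ gates that reads the binary digits of these values and accepts or rejects. There is a nonnegative quadratic function $\Phi$, with $(\log N)^{O(1)}$ new variables and integer coefficients of size $N^{O(1)}$, that vanishes exactly when the new variables equal the digits and the gate values and the circuit accepts.*

*Proof* For a form $\lambda$ with digits $w_e$, use $(\lambda-\sum_e2^ew_e)^2$. For a gate $w=a\wedge b$, use Rosenberg's penalty $ab-2aw-2bw+3w$ [17]. For a gate $w=\neg a$, use $(w+a-1)^2$. Add all these functions, together with $1-w$ for the gate $w$ that signals acceptance. □

With this lemma, the square table of [4, Theorem 6] can be replaced by a triangular one, which gives the optimal leading constant.

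**Theorem 4** *In each of the two classes, every real-valued function has a quadratization with $\sqrt{2N}+(\log N)^{O(1)}$ auxiliary variables.*

*Proof* Let $s$ be the least integer with $\binom s2\ge N$, introduce $y_0,\dots,y_{s-1}$, and extend $r$ by zeros. A circuit reads $\ell(x)$, $|y|$, $\sum_j jy_j$ and $\sum_j j^2y_j$. It checks that $|y|=2$, recovers the positions $i<j$ of the two ones, and checks that $\ell(x)=\binom j2+i$. With $\Phi$ from Lemma 2 and $K$ sufficiently large,
$$\sum_{i<j}r\Big(\binom j2+i\Big)y_iy_j+K\Phi$$
is a quadratization. □

### 4.2 A quadratic function that sorts.

In Theorem 4, each coefficient holds one value of $f$. To hold several values, a coefficient has to be read through the *location* of the minimizer, while its contribution to the minimum *value* is cancelled. The following construction achieves this. Its data are:

- a finite set partitioned into *blocks* $B_a$;
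- an integer $T_{ij}=T_{ji}$ for each pair of elements in different blocks;
- a set of *queries*, where a query $t$ specifies a block $B_{b(t)}$, a size $0\le\nu(t)\le|B_{b(t)}|$, and integer offsets $\sigma_t(j)$ for $j\in B_{b(t)}$.

Introduce a variable $y_j$ for each element, $\alpha_a$ for each block, and $u_t$ for each query.

Let $t$ be a query, let $i\in B_a$ with $a\ne b(t)$, and let $S\subseteq B_{b(t)}$ have $\nu(t)$ elements. We write $(i,t,S)$ for the binary point whose variables equal to one are $\alpha_a$, $y_i$, $u_t$ and the $y_j$ with $j\in S$. This point is *sorted* if $S$ minimizes
$$\sum_{j\in S}\big(T_{ij}+\sigma_t(j)\big)\tag{1}$$
among the $\nu(t)$-element subsets of $B_{b(t)}$.

**Lemma 3** *There is a nonnegative quadratic function $g_T$ whose zeros are exactly the sorted points. Its coefficients are integers, bounded by a polynomial in the number of variables and in the largest absolute value of an entry or offset.*

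*Proof* The function
$$\Pi=\Big(1-\sum_a\alpha_a\Big)^2+\Big(1-\sum_tu_t\Big)^2+\sum_t\alpha_{b(t)}u_t+\sum_a\Big(\sum_{j\in B_a}y_j-\alpha_a-\sum_{t:\,b(t)=a}\nu(t)u_t\Big)^2$$
vanishes at the points $(i,t,S)$ and is at least one elsewhere. Let $\tau_{it}$ be the minimum of (1), and put
$$G=\sum_{\{i,j\}}T_{ij}y_iy_j+\sum_tu_t\Big(\sum_{j\in B_{b(t)}}\sigma_t(j)y_j-\sum_{i\notin B_{b(t)}}\tau_{it}y_i\Big),$$
where the first sum runs over pairs in different blocks. At $(i,t,S)$, the value of $G$ is (1) minus $\tau_{it}$. It is nonnegative, and it is zero exactly when the point is sorted. Take $g_T=G+K\Pi$, where $K$ is one plus the sum of the absolute values of the coefficients of $G$. □

In both applications there are far fewer queries than elements. The cancelling table $(\tau_{it})$ then occupies a negligible share of the coefficients.

### 4.3 Boolean functions and functions with integer values.

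**Theorem 5** *Let $1\le\beta\le\frac14\log N$. In each of the two classes, every function with values in $\{0,\dots,2^\beta-1\}$ has a quadratization with $O(\sqrt{\beta N/\log N})$ auxiliary variables and integer coefficients of size $N^{O(1)}$. If $\beta=o(\log N)$, and in particular for Boolean functions, the number of auxiliary variables is at most*
$$(2+o(1))\sqrt{\beta N/\log N}.$$

As the size of a query grows, the sorted set gains elements and never loses any. We regard it as a write-once memory and, following Rivest and Shamir [16], read its content as a sum of positions modulo an integer.

*Proof* We may assume that $N$ is large.

*Parameters.* Let $k=\lceil\log N\rceil$, let $p$ be the largest power of two not exceeding $\sqrt N/k^7$, and put $\rho=\lfloor(\log p)/\beta\rfloor$. Then $1\le\rho\le k$. Let $\eta$ be the least positive integer such that, with $C=\eta p$ and $Q=\lfloor(1-1/k)C\rfloor$,
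$$\binom k2k^2CQ\,\rho\ge N.\tag{2}$$
The left-hand side is at most $\rho(k^2C)^2/2$, which implies $\eta\ge k^4$. By the minimality of $\eta$,
$$k^2C=(1+o(1))\sqrt{2N/\rho}.\tag{3}$$

Split $\{0,\dots,k^2C-1\}$ into $k$ intervals of length $kC$. These are the blocks $B_1,\dots,B_k$. Split each block into $k$ intervals of length $C$, called *groups*. Every group contains exactly $\eta$ elements of each residue modulo $p$.

*Packing the values.* A *location* is a triple $(i,J,v)$, where $i$ is an element, $J$ is a group in a later block than that of $i$, and $v\in[Q]$. There are $\binom k2k^2CQ$ locations. Number them from zero in mixed radix, using the pair of blocks, the positions of $i$ and $J$ in their blocks, and $v$.

Each location holds a word $\omega(i,J,v)\in\{0,\dots,p-1\}$. For $0\le z<N$, we store $r(z)$ as digit number $z\bmod\rho$, in base $2^\beta$, of the word at location $\lfloor z/\rho\rfloor$. Unused digits are zero. By (2) there is enough room.

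*Choosing the table.* Choose $\mu_1,\dots,\mu_Q$ independently and uniformly in $\{0,\dots,p-1\}$, and put $\mu_0=\omega(i,J,0)=0$. Define residues
$$\delta(i,J,v)\equiv\omega(i,J,v)+\mu_v-\omega(i,J,v-1)-\mu_{v-1}\pmod p .$$
For fixed $i$ and $J$, these $Q$ residues are independent and uniform. The number of occurrences of a given residue has mean at most $(1-1/k)\eta$. It exceeds $\eta$ with probability at most $e^{-\eta/(6k^2)}\le e^{-k^2/6}$. There are $O(N)$ choices of $i$, $J$ and the residue. We can therefore fix the $\mu_v$ so that no residue occurs more than $\eta$ times for any pair $(i,J)$.

For each such pair, choose distinct elements $j_1,\dots,j_Q\in J$ with $j_v\equiv\delta(i,J,v)$. Set $T_{ij_v}=v$, and set $T_{ij}=Q+1$ for the other $j\in J$. This defines $T$ on all pairs in different blocks.

For $b\in[k]$ and $v\in[Q]$, let $(b,v)$ be the query with block $B_b$, size $kv$ and zero offsets. If $i$ lies in a block before $B_b$, then exactly one point $(i,(b,v),S)$ is sorted, namely the one with $S=\{j\in B_b:T_{ij}\le v\}$. At this point, for every group $J\subseteq B_b$,
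$$s_J:=\sum_{j\in J}jy_j=j_1+\dots+j_v\equiv\omega(i,J,v)+\mu_v\pmod p.\tag{4}$$

*Reading a value.* Apply Lemma 2 to the form $\ell(x)$, the $k^2$ forms $s_J$, and the three forms
$$\sum_{b,v}b\,u_{(b,v)},\qquad\sum_{b,v}v\,u_{(b,v)},\qquad\sum_{b,v}\mu_v\,u_{(b,v)} .$$
From $z=\ell(x)$, the circuit computes the location $(i,J,v)$ that holds $r(z)$ and the block $B_b$ that contains $J$. It accepts if the active query is $(b,v)$ and the forms $s_{J'}$ of the groups outside $B_b$ sum to $i$. It outputs the bits $w_0,\dots,w_{\beta-1}$ of digit number $z\bmod\rho$ of $(s_J-\mu_v)\bmod p$. All this takes $(\log N)^{O(1)}$ gates.

Let $\Psi=g_T+\Phi$, a nonnegative function with integer values. At a zero of $g_T$, exactly one element outside the queried block is selected, so acceptance forces this element to be $i$. Consequently $\Psi$ has a zero for every $x$, and by (4) the output equals $f(x)$ at every zero. It follows that
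$$g=\sum_{e=0}^{\beta-1}2^ew_e+2^\beta\Psi$$
is a quadratization of $f$. Its coefficients are integers of size $N^{O(1)}$.

By (3), the number of auxiliary variables is
$$k^2C+k+kQ+(\log N)^{O(1)}=(1+o(1))\sqrt{2N/\rho}.$$
Finally, $\log p=(\frac12-o(1))\log N$. Hence $\rho=\Omega((\log N)/\beta)$, and $\rho=(1+o(1))(\log N)/(2\beta)$ when $\beta=o(\log N)$. □

For $\beta>\frac14\log N$, the upper bound in the second row of Table 1 follows from Theorem 4.

## 5 Facets of the cut polytope.

The *Boolean quadric polytope* $\mathrm{BQP}_M\subseteq\mathbb R^D$ is the convex hull of the vectors $(z_iz_j)_{1\le i\le j\le M}$ with $z\in\{0,1\}^M$. The *cut polytope* $\mathrm{CUT}_n$ is the convex hull of the incidence vectors of the cuts of the complete graph on $n$ nodes. Both $\mathrm{BQP}_M$ and $\mathrm{CUT}_{M+1}$ are affinely equivalent to the convex hull of the matrices $\hat z\hat z^{\mathsf T}$, so they have the same number of facets [7].

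The valid inequalities for $\mathrm{BQP}_M$ are exactly the nonnegative quadratic functions on $\{0,1\}^M$. Since the polytope is full-dimensional, these form a pointed polyhedral cone whose extreme rays correspond to the facets. We call a function *extreme* if it spans such a ray.

**Theorem 6** *The number $F_M$ of facets of $\mathrm{BQP}_M$, and of $\mathrm{CUT}_{M+1}$, satisfies*
$$\Big(\frac12-o(1)\Big)M^2\log M\le\log F_M\le\Big(\frac34+o(1)\Big)M^2\log M .$$
*Equivalently, $D^{(1/2-o(1))D}\le F_M\le D^{(3/4+o(1))D}$.*

A large number of zero sets does not suffice for the lower bound, since a small family of facets can have very many intersections. We use tables with many ties, and show that the ties force a single extreme summand of $g_T$ to contain the whole table.

*Proof* Distinct facets have distinct zero sets, so the upper bound follows from Theorem 1. For the lower bound, let $M$ be large and put
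$$k=\lceil\log M\rceil,\qquad Q=\Big\lfloor\frac{M}{16k(k+2)}\Big\rfloor,\qquad L=16kQ .$$
Then $kL=(1-o(1))M$ and $\log Q=(1-o(1))\log M$.

*Step 1: the tables.* Take blocks $B_1,\dots,B_k$ of size $L$, and one further block $B_0=\{o_0,o_1\}$. Fix a function $\sigma:B_1\cup\dots\cup B_k\to\{0,1\}$ that equals one on exactly half of each block. The queries are the triples
$$t=(b,\nu,\varepsilon),\qquad b\in[k],\quad\nu\in\{k,2k,\dots,L-k\},\quad\varepsilon\in\{0,1\},$$
with block $B_b$, size $\nu$ and offsets $\varepsilon\sigma(j)$. We always set
$$T_{o_0j}=0,\qquad T_{o_1j}=-\sigma(j),$$
and we choose the remaining $\binom k2L^2$ entries in $[Q]$.

The function $g_T$ of Lemma 3 has $(kL+2)+(k+1)+(2L-2k)\le(k+2)L\le M$ variables. We bring this number up to $M$ with new variables, and add their sum to $g_T$. The new variables are zero at all points considered below.

Call $T$ *rich* if, for all distinct $a,b\in[k]$ and all $i\in B_a$, $w\in[Q]$ and $e\in\{0,1\}$, at least $k$ elements $j\in B_b$ satisfy $T_{ij}=w$ and $\sigma(j)=e$. For a uniformly random table, each of these counts is binomial with mean $8k$. It is smaller than $k$ with probability at most $e^{-3k}\le M^{-3}$. There are at most $M^2$ counts, so the number of rich tables is at least
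$$\tfrac12\,Q^{\binom k2L^2}=2^{(1/2-o(1))M^2\log M}.\tag{5}$$

*Step 2: ties.* Let $T$ be rich, and let $h$ be any quadratic function that vanishes at all zeros of $g_T$. Denote by $\theta_{ij}$ the coefficient of $y_iy_j$ in $h$. For $i\in B_a$ and $j\notin B_a$, let $\phi_i(j)$ be $\theta_{ij}$ plus the coefficient of $\alpha_ay_j$. Grouping the monomials of $h$, we can write
$$h(i,t,S)=A(i,t)+A'(t,S)+\sum_{j\in S}\phi_i(j),$$
where $A$ does not depend on $S$ and $A'$ does not depend on $i$.

Let $t=(b,\nu,\varepsilon)$. Since $T_{o_\varepsilon j}+\varepsilon\sigma(j)=0$ for all $j$, every point $(o_\varepsilon,t,S)$ is sorted, and $h$ vanishes there. Subtracting this zero value gives
$$h(i,t,S)=A(i,t)-A(o_\varepsilon,t)+\sum_{j\in S}\big(\phi_i(j)-\phi_{o_\varepsilon}(j)\big).\tag{6}$$

We claim the following for $b\in[k]$, $i\notin B_b$ and $\varepsilon\in\{0,1\}$.

> (∗) If a level set $J$ of the function $j\mapsto T_{ij}+\varepsilon\sigma(j)$ on $B_b$ has more than $k$ elements, then $\phi_i-\phi_{o_\varepsilon}$ is constant on $J$.

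Indeed, suppose that $q$ elements of $B_b$ have a smaller value than those of $J$. There is a multiple $\nu$ of $k$ with $q<\nu<q+|J|\le L$, and $t=(b,\nu,\varepsilon)$ is a query. The point $(i,t,S)$ is sorted whenever $S$ consists of the $q$ smaller elements and any $\nu-q$ elements of $J$. Given distinct $j,j'\in J$, we can choose two such sets that differ only by exchanging $j$ for $j'$. Both are zeros of $h$, and (6) proves (∗).

*Step 3: the coefficients are affine in the table.* Fix $b\in[k]$. Applying (∗) with $i=o_1$ and $\varepsilon=0$, we find constants $\lambda_b$ and $c_b$ such that
$$\phi_{o_0}(j)-\phi_{o_1}(j)=\lambda_b\sigma(j)+c_b\qquad(j\in B_b).\tag{7}$$

Now let $i\in B_a$ with $a\in[k]\setminus\{b\}$. By richness, each level set of $j\mapsto T_{ij}$ on $B_b$ has at least $2k$ elements. So (∗) with $\varepsilon=0$ gives a function $\psi$ on $[Q]$ such that $\phi_i(j)-\phi_{o_0}(j)=\psi(T_{ij})$ on $B_b$. Together with (7), this yields
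$$\phi_i(j)-\phi_{o_1}(j)=\psi(T_{ij})+\lambda_b\sigma(j)+c_b .$$

For $1\le w<Q$, the level set $\{j\in B_b:T_{ij}+\sigma(j)=w+1\}$ contains at least $k$ elements with $(T_{ij},\sigma(j))=(w,1)$, and at least $k$ with $(T_{ij},\sigma(j))=(w+1,0)$. Now (∗) with $\varepsilon=1$ gives $\psi(w+1)=\psi(w)+\lambda_b$. Hence, for some constant $c_{ib}$,
$$\phi_i(j)-\phi_{o_0}(j)=\lambda_bT_{ij}+c_{ib}\qquad(j\in B_b).\tag{8}$$

*Step 4: all slopes agree.* Let $a,b\in[k]$ be distinct. Call a matrix on $B_a\times B_b$ *additive* if it is a function of $i$ plus a function of $j$. By (8), the matrix $(\theta_{ij}-\lambda_bT_{ij})$ is additive. Exchanging the roles of the two blocks, so is $(\theta_{ij}-\lambda_aT_{ij})$.

If $\lambda_a\ne\lambda_b$, then $T$ is additive on $B_a\times B_b$. All its rows have minimum $1$, so they coincide, and its columns are constant. This contradicts richness, since $Q\ge2$. Thus all the $\lambda_b$ have a common value $\lambda$.

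*Step 5: one facet determines the table.* Independently of $T$, fix $k$-element sets $S_0,S_1\subseteq B_1$ with $\sigma=0$ on $S_0$ and $\sigma=1$ on $S_1$. Put $t^*=(1,k,1)$ and $z^*=(o_0,t^*,S_1)$. The point $(o_0,t^*,S_0)$ is sorted, whereas $z^*$ is not. Therefore $g_T(z^*)>0$, and (6) and (7) give
$$h(z^*)=k\lambda .$$

Write $g_T$ as a sum of extreme functions. The summands are nonnegative, so each vanishes at all zeros of $g_T$. At least one of them, say $h$, is positive at $z^*$. Steps 2 to 4 apply to this $h$, with $\lambda=h(z^*)/k>0$. Put $\chi_i=\phi_i-\phi_{o_0}$. By (8) and richness,
$$T_{ij}=1+\frac{k}{h(z^*)}\Big(\chi_i(j)-\min_{j'\in B_b}\chi_i(j')\Big)$$
for all distinct $a,b\in[k]$, $i\in B_a$ and $j\in B_b$.

The right-hand side depends only on the ray spanned by $h$. Distinct rich tables therefore give distinct facets, and (5) completes the proof. □

The result extends to the bipartite correlation polytope
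$$\mathcal B_n=\operatorname{conv}\{ab^{\mathsf T}:a,b\in\{-1,1\}^n\}.$$
Its facets are the tight Bell correlation inequalities for two parties with $n$ two-outcome measurements each. See [15] for the connection between such polytopes and Bell inequalities.

**Corollary 3** *The polytope $\mathcal B_n$ has $2^{\Theta(n^2\log n)}$ facets.*

*Proof* The face of $\mathcal B_n$ on which the trace equals $n$ is the convex hull of the matrices $aa^{\mathsf T}$, and is affinely equivalent to $\mathrm{CUT}_n$. A polytope has at least as many facets as any of its faces, so Theorem 6 gives the lower bound. The upper bound follows from [10], because $\mathcal B_n$ is affinely equivalent to a 0/1-polytope of dimension $n^2$. □

## 6 Conclusions

We have determined, up to a constant factor, how many auxiliary variables are needed in the worst case for a constraint, for a Boolean function, and for a function with $\beta$-bit values, both in general and in the symmetric case. The same two tools, moment matrices and a quadratic function that sorts, determine the logarithm of the number of facets of the cut polytope within a factor $3/2+o(1)$.

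The leading constants remain open, and both gaps come from Theorem 1. If its constant $3/4$ can be lowered to $1/2$, then Theorem 5 is asymptotically exact for Boolean functions and the cut polytope has $D^{(1/2+o(1))D}$ facets. By Theorem 6 it cannot be lowered further. We also do not have an upper bound matching Corollary 2. In particular, it would be useful to know whether every cubic polynomial with 0-1 coefficients has a quadratization with $n^{3/2+o(1)}$ auxiliary variables.
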